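\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sn}[1]{\|#1\|_{\star}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{A Small-Gain Proof of the Deviation Bound \\ for Two-Time-Scale Safety Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A centralized safety filter for a network can be approximated by local first-order filters driven by derivative estimates. Dall'Anese bounded the distance between the two resulting trajectories in terms of the filter time constant, the estimation error, and the activation time. This paper gives a shorter proof of that bound, with the same constants and the same range of time constants. As in the original argument, the nominal dynamics are contracting, and the ideal filter is time invariant (as it is under a constant disturbance) and Lipschitz in the state and in the estimation error. The proof needs no pointwise tracking estimate. Instead, the tracking error is measured in a fading-memory norm in which a first-order lag has gain at most one, and the bound follows by solving one linear inequality. The same argument replaces the peak estimation error by a weighted average.
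\end{abstract}

\section{Introduction}
\label{sec:introduction}

Safety filters built from Control Barrier Functions (CBFs) keep the state in a prescribed set by correcting a nominal input~\cite{ames}. In a network, the correction at one node depends on remote states and on unknown disturbances. The design of Dall'Anese~\cite{source} removes this dependence: each node estimates its own state derivative and passes the resulting correction through a lag with time constant $\epsilon$. The main result of that work, \cite[Thm.~1]{source}, bounds the distance between the implemented trajectory and the ideal one. This paper is concerned with the proof of that theorem.

\emph{Prior works}. The proof in~\cite{source} has two parts. The longer part, \cite[Prop.~1]{source}, bounds the tracking error of the filter at each instant, using weak pairings, the Jacobian of the nonsmooth ideal filter, and Gr\"onwall's lemma. The other part applies Gr\"onwall's lemma to the plant, inserts the tracking bound, and estimates the resulting convolutions. Related bounds for singularly perturbed systems under other contraction hypotheses appear in~\cite{delvecchio,cothren}. The subsequent work~\cite{ajeyemi} treats a coupled filter for a linear power system model, and also bounds the tracking error on the way to a trajectory bound. In~\cite{digregorio}, a composite CBF and a safety margin yield a different conclusion, namely invariance for small $\epsilon$.

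The tools used here are classical. Absorbing a feedback term of gain less than one is the small-gain argument~\cite{zames,desoer}. Exponentially weighted signal norms and the convolution inequality are standard in input--output theory~\cite{desoer}, and such norms are used against unmodeled dynamics in~\cite{ioannou}; see~\cite{christofides} for an input-to-state view of singular perturbations. The point of this paper is that one choice of norm returns exactly the constants of~\cite{source}.

\emph{Contributions}. The paper does the following.

\noindent \emph{(c1)} It proves \cite[Thm.~1]{source} without \cite[Prop.~1]{source} or any substitute pointwise bound. The hypotheses are those that the original proof uses: contracting nominal dynamics, a time-invariant ideal filter that is Lipschitz in the state and in the estimation error, and the same upper bound on $\epsilon$. The short estimate for the plant is kept from~\cite{source}. The analysis of the filter reduces to the triangle inequality.

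\noindent \emph{(c2)} Under the same hypotheses, the proof gives a stronger bound, in which weighted averages replace the suprema of the estimation error and of the ideal vector field.

\noindent \emph{(c3)} Two examples show that the bound can fail if the ideal filter varies with time, or if the formula in~\cite{source} for the error gain is used with an arbitrary norm. Valid replacements are given for Lipschitz disturbances and for arbitrary norms.

\section{Preliminaries and system model}
\label{sec:model}

\emph{Notation}. Arbitrary norms are fixed on $\real^n$ and $\real^m$. They and their induced matrix norms are all written $\|\cdot\|$. The log-norm
$\mu(M):=\lim_{\delta\to0^+}(\|I+\delta M\|-1)/\delta$
is a convex, continuous function of $M$. The indicator of a set $\cA$ is $\mathbf 1_{\cA}$. Solutions are absolutely continuous, and relations involving time derivatives hold almost everywhere (a.e.).

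\subsection{Network model and ideal filter}

Following~\cite{source}, consider $N$ subsystems with states $x_i\in\real^{n_i}$ and input corrections in $\real^{m_i}$, of total dimensions $n$ and $m$. The nominal closed loop is $\dot x=\sF(x)+w$, where $\sF$ is locally Lipschitz on an open convex set $\cD\subseteq\real^n$ and the disturbance $w$ is measurable and essentially bounded. Corrections act through $B=\mathrm{blkdiag}(B_1,\dots,B_N)$.

\begin{assumption}[Nominal contraction]
\label{as:F}
There is $c_\sF<0$ with $\mu(D\sF(x))\le c_\sF$ for a.e.\ $x\in\cD$. \hfill $\Box$
\end{assumption}

This assumption enters through a standard inequality~\cite{bullo,davydov}, which~\cite{source} also invokes. For completeness, it is proved in Section~\ref{sec:proofs}.

\begin{lemma}[Log-norm inequality]
\label{lem:lognorm}
Let Assumption~\ref{as:F} hold. If $x,y$ are absolutely continuous curves in $\cD$ with $\dot x-\dot y=\sF(x)-\sF(y)+u$, then
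$\frac{d}{dt}\|x-y\|\le c_\sF\|x-y\|+\|u\|$ a.e. \hfill $\Box$
\end{lemma}

Subsystem $i$ is safe when $h_i(x_i)\ge0$, where $h_i$ is continuously differentiable. Given extended class-$\mathcal K_\infty$ functions $\alpha_i$, define $S=(S_1,\dots,S_N)$ on $\cD\times\real^n$ by
\begin{align*}
S_i(x,v)&:=d_i(x_i)\max\{0,-\eta_i(x,v)\},\\
\eta_i(x,v)&:=\nabla h_i(x_i)^\top(\sF_i(x)+v_i)+\alpha_i(h_i(x_i)),
\end{align*}
where $d_i:=B_i^\top\nabla h_i/\|B_i^\top\nabla h_i\|_2^2$, and $d_i:=0$ where the denominator vanishes. Whenever the CBF quadratic program of~\cite{source} is feasible, its solution is $s(x):=S(x,w)$. The \emph{ideal} closed loop is
\begin{equation}
\label{eq:ideal}
\dot x_s=\sfN(x_s),\qquad \sfN(x):=\sF(x)+Bs(x)+w .
\end{equation}

Let $\cX\subseteq\cD$ be a set containing the trajectories of interest.

\begin{assumption}[Regularity of the filter]
\label{as:s}
The map $s$ does not depend on time, and for all $x,y\in\cX$ and $v,v'\in\real^n$,
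\begin{subequations}
\begin{align}
\|s(x)-s(y)\|&\le\ell_{s,x}\|x-y\|, \label{eq:lipx}\\
\|S(x,v)-S(x,v')\|&\le\ell_{s,e}\|v-v'\|. \label{eq:lipe}
\end{align}
\end{subequations}
\end{assumption}

\vspace{.1cm}

\begin{remark}[Relation to the original hypotheses]
\label{rem:hyp}
The proof in~\cite{source} relies on all three parts of Assumption~\ref{as:s}. Time invariance is automatic when $w$ is constant, as the revised version of~\cite{source} assumes. An earlier version lets $w$ vary, but still treats $s$ as a function of $x$ alone.

Inequality~\eqref{eq:lipe} is used in \cite[Eq.~(16)]{source} with the constant
\begin{equation}
\label{eq:gain}
\ell_{s,e}=\sup_{x}\|G(x)\|,\qquad G:=\mathrm{blkdiag}(d_i\nabla h_i^\top).
\end{equation}
To check this value, note that $\max\{0,\cdot\}$ has difference quotients in $[0,1]$. Hence $S(x,v)-S(x,v')=-\Theta G(x)(v-v')$ for some $\Theta=\mathrm{blkdiag}(\theta_iI_{m_i})$ with $\theta_i\in[0,1]$, and~\eqref{eq:lipe} holds in all norms with the constant $\sup_{x,\Theta}\|\Theta G(x)\|$. This constant equals~\eqref{eq:gain} if at least one of the two norms does not increase when blocks are scaled by factors in $[0,1]$. Every $p$-norm, with or without diagonal weights, has that property. \hfill $\Box$
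\end{remark}

\subsection{Problem statement}

Subsystem $i$ cannot evaluate $s_i$, since it does not know $\sF_i(x)+w_i$. The local filter recalled in the next section avoids this term, at the price of departing from~\eqref{eq:ideal}.

\begin{problem}[Direct deviation bound]
Bound this departure with the constants of \cite[Thm.~1]{source}, without first estimating the tracking error of the filter at each instant. \hfill $\Box$
\end{problem}

\section{Local Dynamic Filter}
\label{sec:filter}

\subsection{Description of the Dynamic Filter}

In the design of~\cite{source}, subsystem $i$ applies a correction $z_i$ and has an estimate $\widehat{\dot x}_i=\dot x_i+e_i$, where $e$ is measurable and essentially bounded. In place of $\sF_i(x)+w_i$, it uses the local quantity $\widehat{\dot x}_i-B_iz_i=\sF_i(x)+w_i+e_i$. The closed loop is
\begin{subequations}
\label{eq:dynamic}
\begin{align}
\dot x&=\sF(x)+Bz+w, \label{eq:dynx}\\
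\epsilon\dot z&=-z+S(x,w+e), \label{eq:dynz}
\end{align}
\end{subequations}
with $\epsilon>0$. The \emph{deviation} is $\tilde x:=x-x_s$, and the \emph{tracking error} is $\tilde z:=z-s(x)$.

\subsection{Analysis of the Dynamic Filter}

The nominal plant forgets past inputs at rate $|c_\sF|$, which suggests measuring signals in the same way. For an essentially bounded signal $v$ on $[t_0,t_1]$, extended by zero to $t<t_0$, define the \emph{fading-memory norm}
\begin{equation}
\label{eq:norm}
\sn{v}:=\sup_{t\le t_1}\int_0^\infty \ee^{c_\sF\tau}\,\|v(t-\tau)\|\,d\tau .
\end{equation}
The weight is at most $1$ and has integral $1/|c_\sF|$, so
\begin{equation}
\label{eq:compare}
\sn{v}\le\int_{t_0}^{t_1}\|v\|\,dt,
\qquad
\sn{v}\le\frac{\esssup\|v\|}{|c_\sF|}.
\end{equation}
Moreover, \emph{delaying a signal does not increase its norm}, because a delay only shortens the range of the supremum in~\eqref{eq:norm}.

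\vspace{.1cm}

\begin{theorem}[Deviation from the ideal trajectory]
\label{thm:main}
Let Assumptions~\ref{as:F}--\ref{as:s} hold, put $L:=\ell_{s,x}\|B\|$, and suppose that $\epsilon L<1$. Let $(x,z)$ solve~\eqref{eq:dynamic} and $x_s$ solve~\eqref{eq:ideal} on $[t_0,t_1]$, with $x(t),x_s(t)\in\cX$. Let $\cA$ be the set of times at which $s(x(t))\ne0$ or $s(x_s(t))\ne0$, and let $T_\cA(t):=\int_{t_0}^t\mathbf 1_\cA\,d\tau$. Then, for every $t\in[t_0,t_1]$,
\begin{equation}
\label{eq:main}
\|\tilde x(t)\|\le \ee^{LT_\cA(t)}\Big(\ee^{c_\sF(t-t_0)}\|\tilde x(t_0)\|+\|B\|\,R\Big),
\end{equation}
where
\begin{equation}
\label{eq:R}
R:=\frac{\epsilon\|\tilde z(t_0)\|+\epsilon\,\ell_{s,x}\sn{\sfN(x)}+\ell_{s,e}\sn{e}}{1-\epsilon L}.
\end{equation}
Moreover, if $\bar N$ and $\bar e$ are the essential suprema of $\|\sfN(x(\cdot))\|$ and $\|e\|$ on $[t_0,t_1]$, then
\begin{equation}
\label{eq:original}
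R\le\frac{\|\tilde z(t_0)\|}{\epsilon^{-1}-L}+\frac{E}{|c_\sF|},
\quad
E:=\frac{\epsilon\,\ell_{s,x}\bar N+\ell_{s,e}\bar e}{1-\epsilon L}.
\end{equation}
\hfill $\Box$
\end{theorem}

\vspace{.1cm}

Section~\ref{sec:proofs} contains the proof. Three comments follow.

\noindent \emph{i)} Substituting~\eqref{eq:original} into~\eqref{eq:main} gives the bound of \cite[Thm.~1]{source}, term by term. The value~\eqref{eq:R} can be much smaller, for example when the estimation error is a short pulse.

\noindent \emph{ii)} The hypothesis $\epsilon L<1$ is a small-gain condition. The tracking error changes the velocity $\dot x$ with gain $\|B\|$. The velocity moves the target $s(x)$ with gain $\ell_{s,x}$. The lag turns the speed of the target back into tracking error with gain $\epsilon$. Closing this loop produces the denominator in~\eqref{eq:R}.

\noindent \emph{iii)} The theorem concerns the plant state only. The pointwise bound on $\tilde z$ in \cite[Prop.~1]{source} is separate information, which is neither used nor reproved here.

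\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:lognorm}}

Fix $a,b\in\cD$. By Fubini's theorem, for a.e.\ small $\xi\in\real^n$, the Jacobian $D\sF$ exists and has log-norm at most $c_\sF$ at a.e.\ point of the segment from $b+\xi$ to $a+\xi$. Its average $M_\xi$ over this segment satisfies $\sF(a+\xi)-\sF(b+\xi)=M_\xi(a-b)$, and $\mu(M_\xi)\le c_\sF$ by convexity. Since $\sF$ is locally Lipschitz, the matrices $M_\xi$ have a limit point $M$ as $\xi\to0$. Then $\sF(a)-\sF(b)=M(a-b)$ and $\mu(M)\le c_\sF$.

Take $a=x(t)$, $b=y(t)$, and $v:=x-y$. For a.e.\ $t$,
\[
v(t+\delta)=(I+\delta M)v(t)+\delta u(t)+o(\delta).
\]
Take norms, subtract $\|v(t)\|$, divide by $\delta$, and let $\delta\to0^+$. \hfill $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

Shift time so that $t_0=0$.

\emph{The plant} (as in~\cite{source}). Subtracting~\eqref{eq:ideal} from~\eqref{eq:dynx} gives
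\[
\dot{\tilde x}=\sF(x)-\sF(x_s)+B\big(s(x)-s(x_s)\big)+B\tilde z .
\]
Since $s(x)-s(x_s)$ vanishes outside $\cA$, Lemma~\ref{lem:lognorm} and~\eqref{eq:lipx} yield
$\frac{d}{dt}\|\tilde x\|\le(c_\sF+L\mathbf 1_\cA)\|\tilde x\|+\|B\|\|\tilde z\|$.
As $T_\cA\ge0$, it follows that
\[
\frac{d}{dt}\Big(\ee^{-c_\sF t-LT_\cA(t)}\|\tilde x\|\Big)\le\|B\|\,\ee^{-c_\sF t}\|\tilde z\| .
\]
Integrating over $[0,t]$ gives~\eqref{eq:main} with $\sn{\tilde z}$ in place of $R$. It remains to show that $\sn{\tilde z}\le R$.

\emph{The filter}. By~\eqref{eq:lipx}, the curve $s(x(t))$ is absolutely continuous with speed at most $\ell_{s,x}\|\dot x\|$, where $\dot x=\sfN(x)+B\tilde z$. Thus~\eqref{eq:dynz} reads $\epsilon\dot{\tilde z}=-\tilde z+r$, where the signal $r:=S(x,w+e)-s(x)-\epsilon\frac{d}{dt}s(x)$ satisfies, by~\eqref{eq:lipe},
\begin{equation}
\label{eq:r}
\|r\|\le\ell_{s,e}\|e\|+\epsilon\,\ell_{s,x}\|\sfN(x)\|+\epsilon L\|\tilde z\| .
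\end{equation}
With $r=0$ at negative times, the solution on $[0,t_1]$ is
\[
\tilde z(t)=\ee^{-t/\epsilon}\tilde z(0)+\int_0^\infty \ee^{-\sigma}\,r(t-\epsilon\sigma)\,d\sigma .
\]
The first term has $\star$-norm at most $\epsilon\|\tilde z(0)\|$, by the first bound in~\eqref{eq:compare}. The second term is an average of delayed copies of $r$, so its $\star$-norm is at most $\sn{r}$ (insert it in~\eqref{eq:norm} and exchange the two integrals). Hence, by~\eqref{eq:r},
\[
\sn{\tilde z}\le\epsilon\|\tilde z(0)\|+\sn{r}\le(1-\epsilon L)R+\epsilon L\sn{\tilde z}.
\]
Here $\sn{\tilde z}$ is finite because $\tilde z$ is continuous on $[0,t_1]$. Since $\epsilon L<1$, it follows that $\sn{\tilde z}\le R$, which proves~\eqref{eq:main}. The second bound in~\eqref{eq:compare}, applied to $\sfN(x)$ and $e$, gives~\eqref{eq:original}. \hfill $\blacksquare$

\vspace{.1cm}

\begin{remark}[Time-varying disturbances]
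\label{rem:w}
Drop time invariance from Assumption~\ref{as:s}. Suppose instead that $w$ is Lipschitz in time and that $s=S(\cdot,w(t))$ satisfies~\eqref{eq:lipx} for each $t$. The speed of $S(x(t),w(t))$ is then at most $\ell_{s,x}\|\dot x\|+\ell_{s,e}\|\dot w\|$, and no other step changes. Thus~\eqref{eq:main} holds with $\epsilon\,\ell_{s,e}\sn{\dot w}$ added to the numerator of~\eqref{eq:R}. A term of this kind is announced in the revised version of~\cite{source}. \hfill $\Box$
\end{remark}

\section{Illustrative examples}
\label{sec:examples}

Take scalar subsystems with $\sF(x)=-x$, $B=I$, $h_i(x_i)=x_i$, and $\alpha_i$ the identity. Use one norm for both states and inputs. Then $S_i(x,v)=\max\{0,-v_i\}$, $c_\sF=-1$, and $\ell_{s,x}=0$, and~\eqref{eq:gain} equals $1$. In each example, $\epsilon>0$ is arbitrary, $t_0=0$, $x(0)=x_s(0)=0$, and $\tilde z(0)=0$. The deviation obeys $\dot{\tilde x}=-\tilde x+\tilde z$, and the bound of~\cite{source} reads $\|\tilde x(t)\|\le\bar e$.

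\emph{A short error pulse}. Let $N=1$, $w=-1$, and $e=\mathbf 1_{[0,\tau]}$ with $0<\tau\le t_1$. Then $\bar e=1$ however short the pulse is. In contrast,~\eqref{eq:main}--\eqref{eq:R} give $|\tilde x(t)|\le\sn{e}=1-\ee^{-\tau}\le\tau$.

\emph{Time invariance cannot be dropped}. Let $N=1$, $w(t)=-t$ on $[0,1]$, and $e=0$. The ideal correction is $t$, so $\tilde z(t)=-\epsilon(1-\ee^{-t/\epsilon})$. Hence $\tilde x(t)<0$ for $t>0$, although $\bar e=0$. An extra term such as the one in Remark~\ref{rem:w} is therefore necessary.

\emph{The gain~\eqref{eq:gain} is not valid in every norm}. Let $N=2$, $\|v\|=|v_1|+|v_1-v_2|$, $w=(0,1)$, and $e=(-1,-1)$. Then $\bar e=1$, $s=0$, and $S(x,w+e)=(1,0)$. Consequently $\tilde x(t)\to(1,0)$, which has norm $2>\bar e$. In such a norm, $\ell_{s,e}$ has to be chosen so that~\eqref{eq:lipe} holds, for instance as in Remark~\ref{rem:hyp}.

\section{Concluding remarks}

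For contracting nominal dynamics and a time-invariant Lipschitz filter with $\epsilon\,\ell_{s,x}\|B\|<1$, the deviation bound of~\cite{source} is a small-gain estimate. The plant responds to the tracking error only through its fading-memory norm, and in that norm the error satisfies a single linear inequality. The argument uses the fact that the fast dynamics are a linear lag. Whether an equally short proof exists for the proximal filters of~\cite{ajeyemi} is not settled here.

\end{document}
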